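# The Effective Dimension of Nonparametric Spatial Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a bounded stationary Markov random field on $\mathbb Z^N$ whose conditional densities are bounded above and below, and whose regression function on its $d$ neighbours is Hölder of order $s$. We show that the minimax excess risk for predicting a missing site from $\hat{\mathbf n}$ observations is of exact order $\hat{\mathbf n}^{-2s/(2s+d^*)}$, where $d^*=\min(d,k+2s)$ and $k+1$ is the size of the largest clique. For nearest neighbours and a Lipschitz regression function, the rate is $\hat{\mathbf n}^{-2/5}$ for every $N\ge2$. Neither mixing nor smoothness of the conditional densities is required. In contrast, the kernel predictor cannot beat the $d$-dimensional rate, and neither can any estimator of the regression function at a typical fixed point.

*Index Terms* — Spatial prediction, Markov random fields, Minimax rates, Metric entropy.

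*AMS Classification*: 62G08, 62M40, 62C20.

## 1 Introduction

A missing pixel of an image is naturally predicted from the pixels around it, by a rule learned on the rest of the image. Biau and Cadre [4] gave a nonparametric formulation of this procedure. A stationary field $(Z_{\mathbf i})$ is observed on a large rectangle, and the value at a site $\mathbf i$ depends on the others only through the vector $\tilde Z_{\mathbf i}$ of values in a vicinity $\mathbf i+\mathcal V$. The best prediction at a missing site $\mathbf j_0$ is then $r(\tilde Z_{\mathbf j_0})$, where $r(x)=\mathbf E[Z_{\mathbf 0}\mid\tilde Z_{\mathbf 0}=x]$. They estimate it by

$$\hat r(\tilde Z_{\mathbf j_0})=\frac{\sum_{\mathbf i}Z_{\mathbf i}K\big((\tilde Z_{\mathbf j_0}-\tilde Z_{\mathbf i})/h\big)}{\sum_{\mathbf i}K\big((\tilde Z_{\mathbf j_0}-\tilde Z_{\mathbf i})/h\big)},\tag{1.1}$$

the sums running over the observed sites whose vicinity is observed. They prove consistency and asymptotic normality under mixing conditions.

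This approach treats prediction as a regression in dimension $d=|\mathcal V|$. Related work includes Hallin, Lu and Tran [10] on local linear fitting and Dabo-Niang, Ternynck and Yao [7] on a two-kernel predictor. Krebs [12] reaches, for mixing fields and up to logarithms, the classical $d$-dimensional rate of Stone [18]. That rate is slow already for four neighbours, which led Gao, Lu and Tjøstheim [8] and Lu, Lundervold, Tjøstheim and Yao [13] to estimate semiparametric or additive approximations of $r$ instead.

However, $r$ is not an arbitrary function: the conditional laws at neighbouring sites must be compatible. We ask whether this constraint, together with smoothness of $r$ alone, changes the optimal rate of prediction. Some notation is needed for the answer.

- The set $\mathcal V\subset\mathbb Z^N\setminus\{\mathbf 0\}$ is finite, nonempty and symmetric. Two sites are *neighbours* if their difference is in $\mathcal V$. A *clique* is a set of pairwise neighbours, and $k+1$ denotes the largest size of a clique.
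- We put $\mathcal I_{\mathbf n}=\prod_{j=1}^N\{1,\dots,n_j\}$ and $\hat{\mathbf n}=n_1\cdots n_N$. Limits, and the phrase "for large $\mathbf n$", refer to $\min_jn_j\to\infty$.
- As in [4], the observed set is $\mathcal S_{\mathbf n}=\mathcal I_{\mathbf n}\setminus\mathcal A$ with $\mathcal A$ fixed and finite. We assume that $\mathbf j_0\in\mathcal A$ and $\mathbf j_0+\mathcal V\subset\mathcal S_{\mathbf n}$.

We prove that, when $r$ has smoothness $s$, the optimal excess mean squared error has order

$$\hat{\mathbf n}^{-2s/(2s+d^*)},\qquad d^*=\min(d,\;k+2s).\tag{1.2}$$

The effective dimension thus depends on the smoothness. In the Lipschitz case $s=1$, one obtains the following values.

| Vicinity | $d$ | $k$ | Classical rate | Optimal rate |
|---|---|---|---|---|
| nearest neighbours, $N\ge2$ | $2N$ | 1 | $\hat{\mathbf n}^{-1/(N+1)}$ | $\hat{\mathbf n}^{-2/5}$ |
| $3\times3$ window | 8 | 3 | $\hat{\mathbf n}^{-1/5}$ | $\hat{\mathbf n}^{-2/7}$ |
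| $5\times5$ window | 24 | 8 | $\hat{\mathbf n}^{-1/13}$ | $\hat{\mathbf n}^{-1/6}$ |

Two lines of earlier work are close to ours. Vandermeulen, Tai and Aragam [21] show that a positive Lipschitz Markov density can be estimated from independent copies at a rate governed by the clique size, and Vandermeulen [20] treats mixtures of products of Lipschitz densities. In both cases the individual factors are smooth. Smoothness of a conditional mean gives no such control, and the factors in our problem are merely bounded. Mixtures of bounded products on a fixed finite grid appear in max-norm matrix and tensor completion, see Cai and Zhou [6] and Ghadermarzy, Plan and Yılmaz [9]. Our upper bound combines the phenomenon found there with the smoothness of $r$.

The main work lies in the lower bound. One has to realize enough such mixtures as exactly smooth regression functions of stationary Markov fields, in such a way that the observations do not reveal the factors. To our knowledge, neither bound in (1.2) was known when $d^*<d$.

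Section 2 measures the set of regression functions of Markov fields and considers estimation at a fixed point. Section 3 deals with prediction. All proofs are in Section 4.

## 2 Regression functions of Markov random fields

### 2.1 Notation and general hypotheses

Let $(Z_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be strictly stationary with values in $[-1,1]$. We denote by $\mu$ the uniform probability on $[-1,1]$ and by $\|\cdot\|$ the norm of $L_2(\mu^d)$.

Fix $s>0$, $L>0$ and $M>1$. The Hölder ball $\Sigma(s,L)$ consists of the functions on $[-1,1]^d$ whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, those of order $\lceil s\rceil-1$ being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. We make two assumptions.

(**H1**) Given all the other sites, $Z_{\mathbf 0}$ has a $\mu$-density $q(\cdot\mid\tilde Z_{\mathbf 0})$, where $q$ is measurable and $1/M\le q\le M$.

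(**H2**) The function $r$ has a version in $\Sigma(s,L)$.

Under (**H1**) the law of $\tilde Z_{\mathbf 0}$ is equivalent to $\mu^d$ (see Paragraph 4.1), so this version is unique. Let $\mathcal P$ be the set of laws satisfying (**H1**)-(**H2**), and $\mathcal R$ the set of their regression functions.

Laws in $\mathcal P$ need not be mixing, or even ergodic. On the other hand, all our lower bounds use only *finitely dependent* fields, for which sets of sites beyond a fixed distance are independent. When $k=1$, these fields also have $\tilde Z_{\mathbf 0}$ exactly uniform. Mixing conditions therefore cannot improve the rates, and for $k=1$ neither can smoothness of the density of $\tilde Z_{\mathbf 0}$.

### 2.2 Metric entropy of $\mathcal R$

Let $\mathcal N(\varepsilon)$ be the least number of $\|\cdot\|$-balls of radius $\varepsilon$ that cover $\mathcal R$. For the whole Hölder ball, the logarithm of this number has order $\varepsilon^{-d/s}$ (Kolmogorov and Tikhomirov [11]).

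**Theorem 2.1** *There are $c,C>0$ such that, for all small $\varepsilon$,*
$$c\,\varepsilon^{-d^*/s}\le\log\mathcal N(\varepsilon)\le C\,\varepsilon^{-d^*/s}.$$

The coverings are explicit, and we describe them now because the predictor uses them. Let $\ell,m,R,\kappa$ be positive integers, and let $\Gamma$ be the set of midpoints of $\ell m$ equal subintervals of $[-1,1]$. Split $[-1,1]^d$ into $m^d$ equal cubes. For $w:\Gamma^d\to\mathbb R$, let $\Pi w$ be the function that interpolates $w$ and is, on each cube, a polynomial of degree less than $\ell$ in each variable. Let $\bar\Pi w$ be its truncation to $[-1,1]$.

Following Babai, Nisan and Szegedy [1], call *cylinder intersection* an intersection of subsets of $\Gamma^d$, membership in each of which depends on at most $k$ coordinates. We define two kinds of finite families.

- $\mathcal F_1(\ell,m,R)$ consists of the functions $\bar\Pi w$ with
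$$w=\frac{\sum_{\rho=1}^R\sigma_\rho\mathbf 1_{S_\rho}}{\sum_{\rho=1}^R\mathbf 1_{S_\rho}},\tag{2.1}$$
where $\sigma_\rho=\pm1$, the $S_\rho$ are cylinder intersections, and $0/0=0$.
- $\mathcal F_2(\ell,m,R,\kappa)$ consists of the functions $\bar\Pi w$ such that $|w|\le1$, $Rw$ is integer valued, and the $\ell$-th differences of $Rw$ along the first axis are bounded in absolute value by $\kappa$.

The second kind is the classical net for a Hölder ball. The first exploits the Markov property.

### 2.3 Estimation at a fixed point

When $d^*<d$, the set $\mathcal R$ is much smaller than $\Sigma(s,L)$. This does not help in estimating a single value of $r$.

**Theorem 2.2** *There is $c>0$ such that, for every $x$ whose coordinates have distinct absolute values in $(0,1)$,*
$$\liminf\ \hat{\mathbf n}^{2s/(2s+d)}\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbf E_P\big(\hat\theta-r(x)\big)^2\ge c,$$
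*the infimum being over all measurable functions of the observations.*

The rate (1.2) therefore cannot be obtained by bounding the worst-case error at each $x$ and then substituting $x=\tilde Z_{\mathbf j_0}$. Almost every $x$ is difficult for some field, but no field is that difficult at most points $x$.

## 3 Spatial prediction

A *predictor* $\hat Z$ is any measurable function of $(Z_{\mathbf i})_{\mathbf i\in\mathcal S_{\mathbf n}}$. Its excess risk is

$$\mathcal E(\hat Z,P)=\mathbf E_P(\hat Z-Z_{\mathbf j_0})^2-\mathbf E_P\big(r(\tilde Z_{\mathbf j_0})-Z_{\mathbf j_0}\big)^2=\mathbf E_P\big(\hat Z-r(\tilde Z_{\mathbf j_0})\big)^2.$$

Our predictor combines the coding method of Besag [3] with the complexity penalty of Barron [2]. Call $\mathbf j+(\mathcal V\cup\{\mathbf 0\})$ the *block* at $\mathbf j$. Fix an integer $\alpha$ so large that the blocks at distinct points of $\alpha\mathbb Z^N$ are disjoint, and no site of one is a neighbour of a site of another. Let $\mathbf j_1,\dots,\mathbf j_\nu$ be the points of $\mathbf j_0+\alpha\mathbb Z^N$ whose block lies in $\mathcal S_{\mathbf n}$, so that $\nu\sim\alpha^{-N}\hat{\mathbf n}$. Put $X_t=\tilde Z_{\mathbf j_t}$ and $Y_t=Z_{\mathbf j_t}$ for $0\le t\le\nu$.

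Consider all the families $\mathcal F_1$ and $\mathcal F_2$ with parameters at most $\nu$. For $g$ in their union, let $\operatorname{pen}(g)$ be the least value of $\log|\mathcal F|$ over those families $\mathcal F$ that contain $g$. Breaking ties in a fixed order, set

$$\hat g=\arg\min_g\Big\{\sum_{t=1}^\nu\big(Y_t-g(X_t)\big)^2+32\operatorname{pen}(g)\Big\},\qquad Z^*=\hat g(X_0).\tag{3.1}$$

This rule does not depend on $s$, $L$ or $M$.

**Theorem 3.1** *For every $\mathcal V$, $s>0$, $L>0$ and $M>1$, there are $c,C>0$ such that, for large $\mathbf n$,*
$$c\,\hat{\mathbf n}^{-2s/(2s+d^*)}\le\inf_{\hat Z}\sup_{P\in\mathcal P}\mathcal E(\hat Z,P)\le\sup_{P\in\mathcal P}\mathcal E(Z^*,P)\le C\,\hat{\mathbf n}^{-2s/(2s+d^*)}.$$

When $d>k+2s$, the kernel predictor misses this rate by a power of $\hat{\mathbf n}$.

**Proposition 3.1** *Let $K$ be a Lipschitz density with compact support, and let $h=h(\mathbf n)$ satisfy $h\to0$ and $\hat{\mathbf n}h^d\to\infty$. However (1.1) is defined when its denominator vanishes, there is $c>0$ such that, for large $\mathbf n$,*
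$$\sup_{P\in\mathcal P}\mathcal E\big(\hat r(\tilde Z_{\mathbf j_0}),P\big)\ge c\,\hat{\mathbf n}^{-2s/(2s+d)}.$$

The upper bound extends to the case where neighbours of $\mathbf j_0$ are also missing. Let $\mathcal H\ni\mathbf 0$ be a finite *hole*, with boundary $\partial\mathcal H=(\mathcal H+\mathcal V)\setminus\mathcal H$. In place of the earlier condition on $\mathbf j_0$, assume that $\mathbf j_0+\mathcal H\subset\mathcal A$ and $\mathbf j_0+\partial\mathcal H\subset\mathcal S_{\mathbf n}$. Let $r_{\mathcal H}$ be the regression function of $Z_{\mathbf 0}$ on the values in $\partial\mathcal H$. Define $Z^*$ by (3.1), using the blocks $\mathbf j+(\mathcal H\cup\partial\mathcal H)$, the vectors $X_t$ of values in $\mathbf j_t+\partial\mathcal H$, the dimension $|\partial\mathcal H|$ in place of $d$, and the same $k$.

**Theorem 3.2** *Assume* (**H1**) *and $r_{\mathcal H}\in\Sigma(s,L)$. Then, for large $\mathbf n$,*
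$$\mathbf E\big(Z^*-r_{\mathcal H}(X_0)\big)^2\le C\,\hat{\mathbf n}^{-2s/(4s+k)}.$$

Only the constant depends on the hole. For nearest neighbours and $s=1$, a hole of any fixed size is thus filled at rate $\hat{\mathbf n}^{-2/5}$ or better.

We do not claim that Theorem 3.2 is sharp when $|\mathcal H|>1$. Note also that (3.1) is an exhaustive search rather than an efficient algorithm, and that, unlike [4], we consider only bounded fields.

## 4 Proofs

The letters $c,C$ stand for positive constants that may change at each occurrence. They do not depend on $\mathbf n$, on $m$ or on the law of the field. We write $z_A=(z_{\mathbf i})_{\mathbf i\in A}$.

Paragraph 4.1, Lemma 4.1 and Paragraph 4.5.1 treat a general hole. There, $d$ means $|\partial\mathcal H|$, $r$ means $r_{\mathcal H}$, and $d^*=\min(d,k+2s)$. The basic problem is the case $\mathcal H=\{\mathbf 0\}$.

### 4.1 Clique and block decompositions

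We need the Hammersley–Clifford theorem (see [3]) with bounds on the potentials and without continuity assumptions.

**Proposition 4.1** *Assume* (**H1**) *and let $A$ be finite. Given $Z_{A^c}=z_{A^c}$, the vector $Z_A$ has a $\mu^A$-density proportional to $\exp(\sum_B\phi_B)$. Here $B$ runs over the nonempty cliques in $A$, $\phi_B$ is a function of $(z_B,z_{A^c})$, and $|\phi_B|\le2^{k+1}\log M$. If $B$ contains a site all of whose neighbours are in $A$, then $\phi_B$ depends on $z_B$ only.*

**Proof of Proposition 4.1** Let $P^A$ be the law of the field after $Z_A$ is replaced by independent uniform variables, and put $q_{\mathbf i}(z)=q(z_{\mathbf i}\mid z_{\mathbf i+\mathcal V})$. Hypothesis (**H1**) says that $P=q_{\mathbf i}P^{\{\mathbf i\}}$. Replacing coordinates preserves inequalities between measures, so by induction $M^{-|A|}P^A\le P\le M^{|A|}P^A$. The required conditional density $p=dP/dP^A$ therefore exists and has a bounded logarithm.

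For $\mathbf i\in A$, let $\mu_{\mathbf i}$ denote integration over $z_{\mathbf i}$. Since $P^{\{\mathbf i\}}=(\mu_{\mathbf i}p)P^A$, we have $p=q_{\mathbf i}\,\mu_{\mathbf i}p$ almost everywhere. The operators
$$\Delta_B=\prod_{\mathbf i\in B}(I-\mu_{\mathbf i})\prod_{\mathbf i\in A\setminus B}\mu_{\mathbf i},\qquad B\subset A,$$
sum to the identity. For every $\mathbf i\in B$,
$$\phi_B:=\Delta_B\log p=\Delta_B\log q_{\mathbf i}\quad\text{a.e.},$$
because $\mu_{\mathbf i}p$ does not depend on $z_{\mathbf i}$. If $B$ contains two distinct sites $\mathbf i,\mathbf j$ that are not neighbours, then $q_{\mathbf i}$ does not depend on $z_{\mathbf j}$, so $\phi_B=0$. The same formula gives the bound and the last assertion. Finally, $\phi_\emptyset$ does not depend on $z_A$. ■

First take $A=\mathcal H\cup\partial\mathcal H$. For each clique $B$ meeting $\mathcal H$, put $\psi_B=\exp(\phi_B-2^{k+1}\log M)$, which takes values in $[c,1]$. The conditional density of $Z_{\mathcal H}$ given all other sites is proportional to the product of these $\psi_B$. Hence $\mathbf E[Z_{\mathbf 0}\mid Z_{\mathcal H^c}]=r(Z_{\partial\mathcal H})$ and, for almost every $x$,

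$$r(x)=\frac{F_1(x)}{F_0(x)},\qquad F_j(x)=\int y_{\mathbf 0}^{\,j}\prod_B\psi_B(y,x)\,\mu^{\mathcal H}(dy),\qquad F_0\ge c.\tag{4.1}$$

Each $\psi_B$ involves at most $k$ coordinates of $x$.

Next take for $A$ the union of the blocks at $\mathbf j_0,\dots,\mathbf j_\nu$, and let $\mathcal G=\sigma(Z_{A^c})$. Every clique of $A$ lies in a single block. Conditionally on $\mathcal G$, the pairs $(X_t,Y_t)$, $0\le t\le\nu$, are therefore independent, and

$$X_t\text{ has a }\mu^d\text{-density between }c\text{ and }C,\qquad\mathbf E[Y_t\mid X_t,\mathcal G]=r(X_t).\tag{4.2}$$

### 4.2 A general construction of Markov fields

All the lower bounds rest on the following construction. Choose:

- a partition of $\mathcal V$ into cliques $V_1,\dots,V_J$;
- pairwise disjoint open intervals $I_{\mathbf v}\subset(0,1)$, $\mathbf v\in\mathcal V$;
- finite-dimensional spaces $\mathcal W_{\mathbf v}$ of continuous functions $\omega$ on $[0,1]$ that vanish outside $I_{\mathbf v}$ and satisfy $\int\omega(u)\,du=\int u\,\omega(u)\,du=0$.

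Put $\Omega=1+\sum_{\mathbf v}\mathcal W_{\mathbf v}$. Since the intervals are disjoint,

$$\prod_{\mathbf v}(1+\omega_{\mathbf v})=1+\sum_{\mathbf v}\omega_{\mathbf v}\in\Omega\qquad\text{whenever }\omega_{\mathbf v}\in\mathcal W_{\mathbf v}.\tag{4.3}$$

Every $\omega\in\Omega$ satisfies $\int\omega(u)\,du=1$ and $\int u\,\omega(u)\,du=1/2$.

Fix $\delta\in(0,1/2]$ with $(1-\delta)^{d+1}\ge1/M$. A function $T$ on $[0,1]^{\mathcal V}$ is called *admissible* if, for some choices as above and some $R\ge1$,

$$T(u)=\frac1R\sum_{\rho=1}^R\prod_{j=1}^Jf_{\rho,j}(u_{V_j}),\qquad f_{\rho,j}\in\bigotimes_{\mathbf v\in V_j}\mathcal W_{\mathbf v},\quad|f_{\rho,j}|\le\delta.$$

We then put $r_T(x)=\frac12T\big((|x_{\mathbf v}|)_{\mathbf v\in\mathcal V}\big)$.

Let $Q_T$ be the law of the field $Z_{\mathbf i}=\sigma_{\mathbf i}U_{\mathbf i}$, where the $U_{\mathbf i}$ are independent and uniform on $[0,1]$ and, given $U$, the $\sigma_{\mathbf i}$ are independent signs with means $T(U_{\mathbf i+\mathcal V})$. A sign with mean $\tau$ has Kullback–Leibler divergence at most $\tau^2$ from a fair sign. Conditioning on $U$, we obtain for the laws of the observations

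$$\mathrm{KL}(Q_T\,\|\,Q_0)\le\hat{\mathbf n}\int T^2(u)\,du.\tag{4.4}$$

In general $Q_T$ does not satisfy (**H1**). The next result shows that it can nevertheless be used in lower bounds.

**Proposition 4.2** *Let $T$ be admissible. There is a nonempty family $\mathcal P_T$ of stationary, finitely dependent laws that satisfy* (**H1**) *and have regression function $r_T$, such that*
$$\sup_{P\in\mathcal P_T}\mathbf E_PF\ge\mathbf E_{Q_T}F$$
*for every measurable $F\ge0$ depending on finitely many sites. If $k=1$, then $\tilde Z_{\mathbf 0}$ is uniform under each $P\in\mathcal P_T$.*

The proof gives each site a label that interacts with cliques only, and hides the label in the fine structure of the value at that site. It draws on two known ideas: latent variables create interactions of high order (see Bresler, Koehler and Moitra [5]), and a finely randomized nuisance function cannot be learned (see Robins and Ritov [16]).

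**Proof of Proposition 4.2** *Step 1: labels.* Let $\Lambda=\{1,\dots,R\}\times\{-1,1\}^J$. The *sign* of a label $l=(\rho,\eta)$ is $\eta_1\cdots\eta_J$. Put
$$\Psi(l,u)=\prod_{j=1}^J\big(1+\eta_jf_{\rho,j}(u_{V_j})\big).$$
Over the labels of a given sign $\sigma$, every nonempty proper subproduct of the $\eta_j$ has average zero. Hence

$$\text{the average of }\Psi(l,u)\text{ over the labels of sign }\sigma\text{ is }1+\sigma T(u).\tag{4.5}$$

Let $\mathcal W$ be the finite-dimensional space spanned by the functions $\omega(u)$ and $u\,\omega(u)$, $\omega\in\Omega$. Split $[-1,1]$ into $2G$ equal intervals. By Lyapunov's theorem [14], a finite-dimensional nonatomic vector measure has convex range. Each interval can thus be divided into $|\Lambda|/2$ measurable pieces in such a way that, for every $\omega\in\mathcal W$, the function $\omega(|z|)$ has the same integral on all the pieces.

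Assign to these pieces, by any bijection, the labels whose sign is that of the interval. This defines a map $\lambda:[-1,1]\to\Lambda$ such that $\lambda(z)$ has the sign of $z$, and
$$\int\mathbf 1_{\{\lambda(z)=l\}}\,\omega(|z|)\,\mu(dz)=\frac1{|\Lambda|}\int_0^1\omega(u)\,du,\qquad l\in\Lambda,\ \omega\in\mathcal W.$$
Together with (4.5), this gives, for all $\omega\in\Omega$ and $u\in[0,1]^{\mathcal V}$,

$$\int\Psi(\lambda(z),u)\,\omega(|z|)\,\mu(dz)=1,\qquad\int z\,\Psi(\lambda(z),u)\,\omega(|z|)\,\mu(dz)=\frac{T(u)}2.\tag{4.6}$$

*Step 2: the field.* For finite $B\subset\mathbb Z^N$, define

$$p_B(z_B)=\int\prod_{\mathbf i\in B}\Psi\big(\lambda(z_{\mathbf i}),u_{\mathbf i+\mathcal V}\big)\,du_{B^c},\tag{4.7}$$

where $u_{\mathbf i}=|z_{\mathbf i}|$ for $\mathbf i\in B$ and the other $u_{\mathbf i}$ are integrated over $[0,1]$.

Fix $\mathbf i\in B$. For each $\mathbf v\in\mathcal V$ with $\mathbf i-\mathbf v\in B$, the variable $u_{\mathbf i}$ occurs in exactly one of the $J$ factors of the function $\Psi$ attached to $\mathbf i-\mathbf v$. As a function of $u_{\mathbf i}$, that factor lies in $1+\mathcal W_{\mathbf v}$. By (4.3), the product $\omega$ of these factors belongs to $\Omega$, and $|\omega-1|\le\delta$. The integrand of (4.7) depends on $z_{\mathbf i}$ only through

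$$\Psi\big(\lambda(z_{\mathbf i}),u_{\mathbf i+\mathcal V}\big)\,\omega(|z_{\mathbf i}|).\tag{4.8}$$

By (4.6), this expression has $\mu$-integral 1. In $p_{B\setminus\{\mathbf i\}}$ it is replaced by $\omega(u_{\mathbf i})$, which also has integral 1. Thus $\mu_{\mathbf i}p_B=p_{B\setminus\{\mathbf i\}}$, and the $p_B$ are consistent probability densities. They define a stationary law $P_\lambda$. This law is finitely dependent, since $p_{B\cup B'}=p_Bp_{B'}$ when $B\cup(B+\mathcal V)$ and $B'\cup(B'+\mathcal V)$ are disjoint.

*Step 3: the Markov property.* Take $\mathbf i=\mathbf 0$ and $B\supset\mathcal V\cup\{\mathbf 0\}$. Then (4.8) is the conditional density of $Z_{\mathbf 0}$ given $Z_{B\setminus\{\mathbf 0\}}$. It does not depend on $B$, so it is the conditional density given all other sites.

For $\mathbf v\in V_j$, the corresponding factor of $\omega$ involves only the sites $-\mathbf v$ and $\mathbf v'-\mathbf v$, $\mathbf v'\in V_j$. These lie in $\mathcal V\cup\{\mathbf 0\}$, because $\mathcal V$ is symmetric and $V_j$ is a clique. Moreover (4.8) lies between $(1-\delta)^{d+1}\ge1/M$ and $(1+\delta)^{d+1}\le M$. So (**H1**) holds, and by (4.6) the regression function is $r_T$.

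If $k=1$, the $V_j$ are singletons and no two sites of $\mathcal V$ are neighbours. The integrand of $p_{\mathcal V}$ is then a product of elements of $\Omega$, one for each integrated variable. Hence $p_{\mathcal V}=1$.

*Step 4: hiding the labels.* Let $\mathcal P_T$ be the set of all the $P_\lambda$, for all $G$. For a given $G$, draw the $2G$ bijections of Step 1 independently and uniformly. Let $O_G$ be the set of $z_B$ whose coordinates lie in distinct intervals. For $z_B\in O_G$, the labels $\lambda(z_{\mathbf i})$ are independent, and each is uniform among the labels of the same sign as $z_{\mathbf i}$. By (4.5), the mean of $p_B(z_B)$ is then

$$\int\prod_{\mathbf i\in B}\big(1+\operatorname{sign}(z_{\mathbf i})\,T(u_{\mathbf i+\mathcal V})\big)\,du_{B^c},\tag{4.9}$$

which is the density of $Z_B$ under $Q_T$. If $F$ depends on $z_B$, it follows that $\sup_{\mathcal P_T}\mathbf E_PF\ge\mathbf E_{Q_T}[F\mathbf 1_{O_G}]$. As $G\to\infty$, $\mathbf 1_{O_G}\to1$ almost everywhere, and Fatou's lemma completes the proof. ■

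### 4.3 Proof of Theorem 2.1

We use two lemmas, which are proved after the theorem has been deduced from them.

**Lemma 4.1** *Let $\ell=\lceil s\rceil$ and $m\ge1$. Put $\mathcal F=\mathcal F_1(\ell,m,\lceil m^{2s}\rceil)$ if $d^*<d$, and $\mathcal F=\mathcal F_2(\ell,m,\lceil m^s\rceil,\lceil2^{s+1}L+2^\ell\rceil)$ otherwise. Then $\log|\mathcal F|\le Cm^{d^*}$. If* (**H1**) *holds and $r\in\Sigma(s,L)$, then $\min_{g\in\mathcal F}\|g-r\|\le Cm^{-s}$.*

**Lemma 4.2** *Let $m$ be a power of 2. There are an integer $D\ge m^{d^*}/2$ and a finite set $\mathcal T$ of at least $4^D$ admissible functions such that $|T|\le m^{-s}/4$ and $r_T\in\Sigma(s,L)$ for $T\in\mathcal T$, and $\|r_T-r_{T'}\|\ge cm^{-s}$ for distinct $T,T'\in\mathcal T$.*

Lemma 4.1 gives $\log\mathcal N(Cm^{-s})\le Cm^{d^*}$. By Proposition 4.2, the functions $r_T$ of Lemma 4.2 belong to $\mathcal R$, so that $\log\mathcal N(cm^{-s}/3)\ge m^{d^*}/2$. The theorem follows because $\mathcal N$ is monotone. ■

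**Proof of Lemma 4.1** Let $|\cdot|_\Gamma$ be the root mean square over $\Gamma^d$. On each cube, $\Pi$ reproduces the Taylor polynomials of $r$ of degree $\ell-1$. Since $|r|\le1$, Taylor's formula and the equivalence of norms on a reference cube give
$$\|\bar\Pi w-r\|\le\|\Pi w-r\|\le Cm^{-s}+C|w-r|_\Gamma.$$
It remains to count the arrays $w$ and to find one with $|w-r|_\Gamma\le Cm^{-s}$.

Suppose that $d^*=d$, and let $w$ be $r$ rounded to the nearest multiple of $1/R$. The $\ell$-th differences of $r$ on the grid are bounded by $L(2/m)^s$, and $R\le2m^s$. So $w$ satisfies the constraints defining $\mathcal F$. On each of the $(\ell m)^{d-1}$ grid lines parallel to the first axis, an array is determined by $\ell$ initial values and its $\ell$-th differences. This leaves at most $(2R+1)^\ell(2\kappa+1)^{\ell m}$ choices per line, so $\log|\mathcal F|\le Cm^d$.

Suppose now that $d^*=k+2s<d$. There are at most $2^{2^d(\ell m)^k}$ cylinder intersections, so $\log|\mathcal F|\le CRm^k\le Cm^{d^*}$. To find $w$, we use Maurey's sampling argument [15]. Choose a small $\xi\in\mathbb R^d$ such that, for all $a\in\Gamma^d$, (4.1) holds at $a+\xi$ and $|r(a+\xi)-r(a)|\le m^{-s}$.

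Draw $y$ from $\mu^{\mathcal H}$, then a sign $\sigma$ with mean $y_{\mathbf 0}$, and independent variables $\tau_B$ uniform on $[0,1]$. The set
$$S=\{a\in\Gamma^d:\ \psi_B(y,a+\xi)\ge\tau_B\text{ for all }B\}$$
is a cylinder intersection, with $\mathbf E\mathbf 1_S(a)=F_0(a+\xi)$ and $\mathbf E[\sigma\mathbf 1_S(a)]=F_1(a+\xi)$. Define $w$ by (2.1) from $R$ independent copies of $(\sigma,S)$, and let $\hat F_0,\hat F_1$ be the two empirical means. We have $|w|\le1$ and $w\hat F_0=\hat F_1$, even where $\hat F_0=0$. Evaluating $F_0$, $F_1$ and $r$ at $a+\xi$, we get
$$F_0\,|w-r|=|w(F_0-\hat F_0)+\hat F_1-F_1|\le|\hat F_0-F_0|+|\hat F_1-F_1|.$$
The right-hand side has mean square at most $4/R$, and $F_0\ge c$. Hence $\mathbf E|w-r|_\Gamma^2\le Cm^{-2s}$, and some realization of $w$ is suitable. ■

**Proof of Lemma 4.2** Fix a $C^\infty$ function $b$ with compact support in $(0,1)$ such that $|b|\le1$, $b(1/2)\ne0$ and $\int b(u)\,du=\int u\,b(u)\,du=0$. Split $(0,1)$ into $d$ equal intervals $I_{\mathbf v}$, and each of these into $m$ equal subintervals. Let $b_{\mathbf v,0},\dots,b_{\mathbf v,m-1}$ be the copies of $b$ obtained by mapping $(0,1)$ affinely onto the subintervals of $I_{\mathbf v}$, and let $\mathcal W_{\mathbf v}$ be their span. For an array $w$ indexed by $\{0,\dots,m-1\}^{\mathcal V}$, put

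$$T[w](u)=\gamma m^{-s}\sum_aw(a)\prod_{\mathbf v}b_{\mathbf v,a_{\mathbf v}}(u_{\mathbf v}).\tag{4.10}$$

The summands have disjoint supports. If $|w|\le1$, the derivatives of $r_{T[w]}$ of order $j\le\lceil s\rceil$ are bounded by $C\gamma m^{j-s}$. We can therefore fix $\gamma\le\delta^d\le1/4$, independent of $m$, such that $r_{T[w]}\in\Sigma(s,L)$ whenever $|w|\le1$. Moreover, for a constant $c_0>0$ and every $w$,

$$\|r_{T[w]}\|^2=c_0\,m^{-2s-d}\sum_aw(a)^2.\tag{4.11}$$

Translating a largest clique so that it contains $\mathbf 0$, we find a clique $V_1\subset\mathcal V$ of size $k$. Complete the partition of $\mathcal V$ with singletons. Put $\beta=\lfloor(d^*-k)\log_2m\rfloor$, $R=2^\beta$ and $D=Rm^k$. Then
$$R\le\min(m^{d-k},m^{2s}),\qquad D\ge m^{d^*}/2.$$
Write the indices $a_{\mathbf v}$, $\mathbf v\notin V_1$, in binary one after another, and let $\pi(a)\in\{0,1\}^\beta$ be the first $\beta$ digits. Index the coordinates of $\theta\in\mathbb R^D$ by the pairs $(a_{V_1},\rho)$ with $\rho\in\{0,1\}^\beta$, and define
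$$(H\theta)(a_{V_1},\rho')=R^{-1/2}\sum_\rho(-1)^{\rho\cdot\rho'}\theta(a_{V_1},\rho),\qquad w_\theta(a)=(H\theta)\big(a_{V_1},\pi(a)\big).$$
The map $H$ is orthogonal. Let $\Theta$ be the set of $\theta$ such that all coordinates of $\theta$ and of $H\theta$ lie in $[-1,1]$. For $\theta\in\Theta$ we have $|w_\theta|\le1$, and
$$m^{-s}w_\theta(a)=\frac1R\sum_\rho\big[\sqrt R\,m^{-s}\,\theta(a_{V_1},\rho)\big]\,(-1)^{\rho\cdot\pi(a)}.$$
The bracket is bounded by 1. The last factor is a product over $\mathbf v\notin V_1$ of signs depending on $a_{\mathbf v}$ alone. Substituting in (4.10), we see that $T[w_\theta]$ is admissible, with factors bounded by $\gamma^{1/J}\le\delta$.

It remains to find many separated points in $\Theta$. Šidák's inequality [17] states that $\mathbf P(\max_j|\xi_j|\le1)\ge\prod_j\mathbf P(|\xi_j|\le1)$ for every centred Gaussian vector $(\xi_j)$. The standard Gaussian measure of $\Theta$ is thus at least $(2/3)^{2D}$. A Euclidean ball of radius $\sqrt D/20$ has volume at most $(2\pi e)^{D/2}20^{-D}$, and hence Gaussian measure at most $(\sqrt e/20)^D$. A maximal $\sqrt D/20$-separated subset of $\Theta$ therefore has at least $\big(80/(9\sqrt e)\big)^D\ge4^D$ points.

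Let $\mathcal T$ consist of the corresponding functions $T[w_\theta]$. The map $a\mapsto(a_{V_1},\pi(a))$ takes each value $m^d/D$ times. For two distinct points $\theta,\theta'$ of the subset, this gives
$$m^{-d}\sum_a\big(w_\theta(a)-w_{\theta'}(a)\big)^2=\frac{|\theta-\theta'|_2^2}D\ge\frac1{400}.$$
The separation follows from (4.11). ■

### 4.4 Proof of Theorem 2.2

Let $h=\hat{\mathbf n}^{-1/(2s+d)}$ and, with $b$ as above,
$$T(u)=\gamma h^s\prod_{\mathbf v}b\Big(\frac12+\frac{u_{\mathbf v}-|x_{\mathbf v}|}h\Big).$$
For large $\mathbf n$, the intervals of length $h$ centred at the $|x_{\mathbf v}|$ are disjoint and lie in $(0,1)$. For a small $\gamma$ not depending on $x$, the function $T$ is then admissible, with $R=1$ and singleton cliques, and $r_T\in\Sigma(s,L)$.

By (4.4) and Pinsker's inequality, the laws of the observations under $Q_T$ and $Q_0$ are at total variation distance at most $\gamma\le1/4$. Since $\hat\theta^2+(\hat\theta-r_T(x))^2\ge r_T(x)^2/2$, we obtain
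$$\mathbf E_{Q_0}\hat\theta^2+\mathbf E_{Q_T}\big(\hat\theta-r_T(x)\big)^2\ge\tfrac38\,r_T(x)^2\ge c\,h^{2s}.$$
By Proposition 4.2, each term on the left is at most the maximal risk over $\mathcal P$. ■

### 4.5 Proofs of Theorems 3.1 and 3.2

#### 4.5.1 Upper bounds

All expectations in this paragraph are conditional on $\mathcal G$. For a candidate $g$, put
$$W_t(g)=\big(Y_t-g(X_t)\big)^2-\big(Y_t-r(X_t)\big)^2,\qquad e_t(g)=\mathbf E\,(g-r)^2(X_t).$$
By (4.2), $\mathbf EW_t(g)=e_t(g)$. Also $|W_t(g)|\le4$ and $\mathbf EW_t(g)^2\le16\,e_t(g)$. The inequality $\exp(x)\le1+x+x^2$, valid for $|x|\le1$, gives
$$\mathbf E\exp\big(-W_t(g)/32\big)\le\exp\big(-e_t(g)/64\big).$$
At most $2\nu^4$ families are used, so $\sum_g\exp(-\operatorname{pen}(g))\le2\nu^4$. By independence,
$$\mathbf E\sum_g\exp\Big(\frac1{32}\sum_{t=1}^\nu\Big(\frac{e_t(g)}2-W_t(g)\Big)-\operatorname{pen}(g)\Big)\le2\nu^4.$$
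Keep only the term $g=\hat g$, apply Jensen's inequality, and use the minimizing property (3.1). For every candidate $g$, this yields
$$\frac12\,\mathbf E\sum_{t=1}^\nu e_t(\hat g)\le\sum_{t=1}^\nu e_t(g)+32\operatorname{pen}(g)+32\log(2\nu^4).$$
By (4.2), each $e_t(g)$, $0\le t\le\nu$, lies between $c\|g-r\|^2$ and $C\|g-r\|^2$. Since $X_0$ is conditionally independent of $\hat g$,
$$\mathbf E\big(Z^*-r(X_0)\big)^2=\mathbf E\,e_0(\hat g)\le C\min_g\Big\{\|g-r\|^2+\frac{\operatorname{pen}(g)+\log(2\nu)}\nu\Big\}.$$
Take $m=\lceil\nu^{1/(2s+d^*)}\rceil$. For large $\mathbf n$, the family of Lemma 4.1 has all its parameters at most $\nu$. The right-hand side is then at most
$$C\Big(m^{-2s}+\frac{m^{d^*}+\log(2\nu)}\nu\Big)\le C\,\hat{\mathbf n}^{-2s/(2s+d^*)}.$$
This bound is deterministic, so it also holds unconditionally. It is the upper bound of Theorem 3.1. Since $d^*\le k+2s$ for every hole, it also proves Theorem 3.2. ■

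#### 4.5.2 Lower bound

Let $m$ be the least power of 2 with $m^{2s+d^*}\ge\hat{\mathbf n}$, and take $D$ and $\mathcal T$ from Lemma 4.2. Write a predictor as $\hat Z=g(X_0,\mathcal D)$, where $\mathcal D$ denotes the observations outside $\mathbf j_0+\mathcal V$. By Proposition 4.2,
$$\sup_{P\in\mathcal P}\mathcal E(\hat Z,P)\ge\max_{T\in\mathcal T}\mathbf E_{Q_T}\big(g(X_0,\mathcal D)-r_T(X_0)\big)^2.$$

To separate $X_0$ from $\mathcal D$, define $Q_T'$ like $Q_T$, except that the signs are fair at the sites of $\mathbf j_0+\mathcal V+(\mathcal V\cup\{\mathbf 0\})$. Since $|T|\le1/2$, we have $Q_T\ge2^{-d(d+1)}Q_T'$. Under $Q_T'$, the signs in $\mathbf j_0+\mathcal V$ are fair, and no sign depends on $U_{\mathbf j_0+\mathcal V}$. So $X_0$ is uniform and independent of $\mathcal D$, and

$$\sup_{P\in\mathcal P}\mathcal E(\hat Z,P)\ge c\max_{T\in\mathcal T}\mathbf E_{Q_T'}\|g(\cdot,\mathcal D)-r_T\|^2.\tag{4.12}$$

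The bound (4.4) also holds for $Q_T'$. The law of $\mathcal D$ thus has divergence at most $\hat{\mathbf n}m^{-2s}/16\le D/8$ from its law under $Q_0$. By Fano's inequality (see [19]), any rule that selects an element of $\mathcal T$ from $\mathcal D$ errs, for some $T$, with probability at least
$$1-\frac{D/8+\log2}{\log|\mathcal T|}\ge\frac14.$$
Apply this to the rule that selects the $r_T$ nearest to $g(\cdot,\mathcal D)$. By the separation in Lemma 4.2, an error forces $\|g(\cdot,\mathcal D)-r_T\|\ge cm^{-s}$. The right-hand side of (4.12) is therefore at least $cm^{-2s}\ge c\,\hat{\mathbf n}^{-2s/(2s+d^*)}$. ■

### 4.6 Proof of Proposition 3.1

Let $\mathcal E^*$ be the maximal risk of (1.1), and let $T$ be admissible with $r_T\in\Sigma(s,L)$. We work under $Q_T$, whose range of dependence is bounded independently of $T$.

In (4.9) with $B=\mathcal V\cup\{\mathbf 0\}$, the product of the factors attached to $\mathcal V$ belongs to $\Omega$ as a function of $u_{\mathbf 0}$, by (4.3). Integrating over $z_{\mathbf 0}$ shows that $\tilde Z_{\mathbf 0}$ is uniform and that $\mathbf E[Z_{\mathbf 0}\mid\tilde Z_{\mathbf 0}]=r_T(\tilde Z_{\mathbf 0})$.

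Condition on $X_0=x$, with $x$ in $\mathcal X_h=\{x\in[-1,1]^d:x-h\operatorname{supp}K\subset[-1,1]^d\}$, and write $\mathbf E_x$ for the conditional expectation. The complement of $\mathcal X_h$ has measure $O(h)$. Put
$$K_{\mathbf i}=K\big((x-\tilde Z_{\mathbf i})/h\big),\qquad\zeta_0=\sum_{\mathbf i}K_{\mathbf i},\qquad\zeta_1=\sum_{\mathbf i}\big(Z_{\mathbf i}-r_T(x)\big)K_{\mathbf i}.$$
The conditioning affects only a bounded number of the terms, each of which is bounded. Hence $\mathbf E_x\zeta_0^2\le C(\hat{\mathbf n}h^d)^2$. Since $|\zeta_1|=|\hat r(x)-r_T(x)|\,\zeta_0$, the Cauchy–Schwarz inequality and Proposition 4.2 give

$$\sqrt{\mathcal E^*}\ge\frac c{\hat{\mathbf n}h^d}\Big(\int_{\mathcal X_h}\big(\mathbf E_x|\zeta_1|\big)^2\mu^d(dx)\Big)^{1/2}.\tag{4.13}$$

First take $T=0$. The unaffected terms of $\zeta_1$ are centred, with variance at least $ch^d$. Each is correlated with a bounded number of others, and the covariances are $O(h^{d+1})$ because two distinct vicinities cover at least $d+1$ sites. Their sum thus has second moment at least $c\,\hat{\mathbf n}h^d$. Splitting it into a bounded number of sums of independent terms shows that its fourth moment is at most $C(\hat{\mathbf n}h^d)^2$. By Hölder's inequality, $\mathbf E_x|\zeta_1|\ge c(\hat{\mathbf n}h^d)^{1/2}$, and so

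$$\sqrt{\mathcal E^*}\ge c\,(\hat{\mathbf n}h^d)^{-1/2}.\tag{4.14}$$

Next take $T=T[w]$ in (4.10) with $w\equiv1$ and $m=\lceil C_0/h\rceil$, where $C_0\ge1$ is a constant. Formulas (4.10) and (4.11) hold for any integer $m$, and this $T$ is admissible with $R=1$. With $K_h=h^{-d}K(\cdot/h)$,
$$|\mathbf E_x\zeta_1|\ge c\,\hat{\mathbf n}h^d\,|K_h*r_T(x)-r_T(x)|-C.$$
The function $r_T$ has integral zero on each cube of the grid of mesh $1/(dm)$, and $K$ is Lipschitz. Hence $|K_h*r_T|\le Cm^{-s}/C_0$. By (4.11), the norm of $r_T$ on $\mathcal X_h$ is at least $cm^{-s}$. For $C_0$ large enough, (4.13) therefore gives
$$\sqrt{\mathcal E^*}\ge c\,h^s-\frac C{\hat{\mathbf n}h^d}.$$
Combining this with (4.14), we obtain $\sqrt{\mathcal E^*}\ge c\big(h^s+(\hat{\mathbf n}h^d)^{-1/2}\big)\ge c\,\hat{\mathbf n}^{-s/(2s+d)}$. ■
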